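\documentclass[pre,amsmath,amssymb]{revtex4}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\erf}{erf}
\begin{document}
\title{Two Synchronous Steps of a Hopfield Model with Random Asymmetric Interactions: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Singh used a generating functional to find the order parameters after one and two synchronous, zero-temperature updates of a Hopfield network with an added Gaussian antisymmetric interaction. We give a short, rigorous proof of these formulas for independent unbiased binary patterns, in the limit of many neurons at a fixed loading. The covariance of the cross-talk noise is usually found from a separate analysis of the overlaps with the non-retrieved patterns. We read it off from an exact identity which expresses it as an average of spin times field. What remains is one Taylor expansion, one product of cosines and one Gaussian integration by parts. The proof gives convergence in probability and the joint law of the first two local fields. It also allows any degree of symmetry of the added Gaussian interaction, and shows that during these two steps the symmetry affects only the self-interaction in the second field.
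\end{abstract}
\maketitle

\section{Introduction}

The Hopfield model \cite{hopfield} stores random binary patterns in a symmetric synaptic matrix. When the number of patterns is proportional to the number of neurons, the patterns which are not being retrieved add a noise of order one to every local field. At the first synchronous update this noise is a sum of independent terms. At the second it is not, because the state of the network now depends on the matrix which acts on it. This dependence produces a self-interaction and changes the variance of the noise.

Gardner, Derrida and Mottishaw \cite{gdm} computed both effects with a generating functional. Singh \cite{singh} extended their calculation to a network with an added Gaussian antisymmetric interaction. The main result of Ref.~\cite{singh} is the list of order parameters at $t=1$ and $t=2$, with the conclusion that the symmetry of the added interaction is first felt at $t=2$. A similar conclusion had been reached for a one-pattern model \cite{knm}. The derivation is a formal steepest-descent evaluation over eight families of order parameters, followed by the solution of the saddle point equations.

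There are also probabilistic derivations for the symmetric network. The signal-to-noise analysis \cite{pz,bjs,bbv} expands the overlap with each non-retrieved pattern and applies limit theorems to weakly dependent terms. The cavity method \cite{mpv}, in the dynamical form of Ref.~\cite{clark}, makes one expansion for an added neuron and another for an added pattern, and then couples the two. These are the closest predecessors of our argument. Rigorous leave-one-out and cavity theories exist for general classes of iterations with random matrices \cite{bhx,han,dgpz}. They are built to handle an arbitrary number of steps, and we use none of their results.

In this paper we prove Singh's formulas without a saddle point and without a limit theorem for the individual non-retrieved overlaps. The reason this is possible is that the sum of their squares, which is the variance of the noise, equals the loading plus an average of spin times noise field. Once the noise fields are known to be Gaussian, this identity determines their covariance, one entry after another. About the individual overlaps we need only a crude moment bound. The discontinuity of the update rule is handled by a bound on the norm of the noise matrix, so no local limit theorem is needed either.

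The tools are classical. The expansion around a removed neuron is the cavity method \cite{mpv}. Deducing self-averaging from two sites is standard in the theory of propagation of chaos \cite{sznitman}. The relation between the squared overlaps and the energy is familiar from the dynamical replica theory of Coolen and Sherrington \cite{cs}. Our contribution is to use that relation in place of the pattern expansion, which makes a complete proof short.

Section~\ref{method} defines the model and states the identity and the single lemma on which the proof rests. Section~\ref{results} states the theorem and translates it into the notation of Ref.~\cite{singh}. Section~\ref{summary} discusses its scope. The lemma is proved in Appendix~\ref{appA} and the theorem in Appendix~\ref{appB}.

\section{Cavity Method and Energy Identity}
\label{method}

For $x\in\mathbb{R}^N$ write $\av{x}=N^{-1}\sum_i x_i$. Products and functions of vectors are taken coordinatewise, and $\|\cdot\|$ is the Euclidean or operator norm. Limits of random quantities as $N\to\infty$ are in probability, and $o_P(1)$ denotes a quantity with limit zero.

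The patterns $\xi^1,\ldots,\xi^p\in\{\pm1\}^N$ consist of independent unbiased signs. The synaptic matrix is
\begin{equation}
J_{ij}=\frac1N\sum_{\mu=1}^p\xi_i^\mu\xi_j^\mu+A_{ij}\quad(i\ne j),\qquad J_{ii}=A_{ii}=0 .
\end{equation}
The pairs $(A_{ij},A_{ji})$, $i<j$, are centered Gaussian vectors, independent of each other and of the patterns, with
\begin{equation}
\E A_{ij}^2=\E A_{ji}^2=k^2/N,\qquad \E A_{ij}A_{ji}=\tau k^2/N .
\end{equation}
Here $k\in\mathbb{R}$ and $\tau\in[-1,1]$ are fixed. The antisymmetric model of Ref.~\cite{singh} is $\tau=-1$. The network starts from $\sigma^0=\eta\,\xi^1$, where $\eta$ is a nonrandom vector of signs, and evolves by
\begin{equation}
h^t=J\sigma^t,\qquad \sigma^{t+1}=\sgn h^t ,
\end{equation}
with ties broken arbitrarily. We assume throughout that
\begin{equation}
p/N\to\alpha\in[0,\infty),\qquad \av{\eta}\to m_0,\qquad v:=\alpha+k^2>0 .
\label{assume}
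\end{equation}

It is convenient to measure everything relative to the initial spins. Multiply $\xi_i^\mu$, $\sigma_i^t$ and $h_i^t$ by $\sigma_i^0$, and $A_{ij}$ by $\sigma_i^0\sigma_j^0$. This preserves the dynamics and the joint law of $A,\xi^2,\ldots,\xi^p$. In the rest of this section and in the appendices we may therefore take $\sigma^0=\mathbf{1}$ and $\xi^1=\eta$. Let $X$ be the matrix with columns $\xi^2,\ldots,\xi^p$, and put
\[
\alpha_N=(p-1)/N,\qquad H=XX^{\top}/N-\alpha_N I,\qquad W=H+A .
\]
The field then splits into signal and noise:
\begin{equation}
h^t=\av{\eta\sigma^t}\,\eta+W\sigma^t-\sigma^t/N .
\label{field}
\end{equation}

We quote one fact about random matrices (Theorem 4.4.5 of Ref.~\cite{vershynin}). An $n\times n'$ matrix with independent centered entries of sub-Gaussian norm at most $K$ has operator norm at most $K_0K(\sqrt n+\sqrt{n'}+x)$ with probability at least $1-2e^{-x^2}$, for every $x>0$, where $K_0$ is an absolute constant. Applied to $X$ and to the two triangular halves of $\sqrt N A$, it gives a constant $L$ such that
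\begin{equation}
\|H\|+\|A\|\le L\quad\text{with probability tending to }1 .
\label{norm}
\end{equation}

For the moment replace the sign in the first update by $f(x)=\tanh\beta x$, with $\beta>0$ fixed. Define the first field, the states and their noise fields by
\begin{equation}
g=m_0\eta+W\mathbf{1},\qquad u^0=\mathbf{1},\qquad u^1=f(g),\qquad y^t=Hu^t,\qquad z^t=Au^t .
\end{equation}
In particular $g=m_0\eta+y^0+z^0$. For $s,t\in\{0,1\}$ introduce the random quantities
\begin{equation}
\hat G=\av{f'(g)},\qquad \hat Q_{st}=\av{u^su^t},\qquad
\hat B_{st}=\sum_{\mu\ge2}\av{\xi^\mu u^s}\av{\xi^\mu u^t}.
\label{hats}
\end{equation}
The definition of $H$ gives the \emph{energy identity}
\begin{equation}
\hat B_{st}=\alpha_N\hat Q_{st}+\av{u^sy^t}.
\label{energy}
\end{equation}

With the values (\ref{hats}) held fixed, let $\hat\E$ denote the expectation over three independent variables: a sign $\epsilon$ of mean $m_0$, and the Gaussian vectors
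\begin{equation}
Y=(Y_0,Y_1)\sim\mathcal{N}\big((0,\alpha\hat G),\,\hat B\big),\qquad
Z=(Z_0,Z_1)\sim\mathcal{N}\big((0,\tau k^2\hat G),\,k^2\hat Q\big).
\end{equation}

\begin{lemma}
\label{lem}
Assume (\ref{assume}) and fix $\beta$. For every continuous function $F$ on $\{\pm1\}\times\mathbb{R}^4$ of at most linear growth,
\[
\av{F(\eta,y^0,y^1,z^0,z^1)}-\hat\E F(\epsilon,Y_0,Y_1,Z_0,Z_1)\to0 .
\]
\end{lemma}

The lemma does not assert that $\hat B$ converges, and this is why it is easy to prove. Convergence comes afterwards, because the right side of (\ref{energy}) consists of averages which the lemma evaluates.

\section{Results}
\label{results}

Define
\begin{equation}
m_1=\erf\frac{m_0}{\sqrt{2v}},\qquad q=m_0m_1,\qquad
G=\sqrt{\frac{2}{\pi v}}\,e^{-m_0^2/(2v)},\qquad \lambda=(\alpha+\tau k^2)G ,
\end{equation}
and let $C$ be the symmetric matrix with entries
\begin{equation}
C_{00}=v,\qquad C_{01}=vq+\alpha G,\qquad C_{11}=v+\alpha(2qG+G^2).
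\end{equation}

\begin{theorem}
\label{thm}
Consider the model of Section~\ref{method} under the assumptions (\ref{assume}). The empirical law of $(\sigma_i^0\xi_i^1,\,\sigma_i^0h_i^0,\,\sigma_i^0h_i^1)$, $1\le i\le N$, converges weakly in probability to the law of $(\epsilon,\phi_0,\phi_1)$, where
\begin{equation}
\phi_0=m_0\epsilon+\chi_0,\qquad \phi_1=m_1\epsilon+\lambda+\chi_1 .
\label{limit}
\end{equation}
Here $\epsilon$ is a sign of mean $m_0$, and $(\chi_0,\chi_1)$ is an independent centered Gaussian vector with covariance $C$. Moreover $\av{\xi^1\sigma^1}\to m_1$, $\av{\sigma^0\sigma^1}\to q$, and
\begin{equation}
\av{\xi^1\sigma^2}\to m_2:=\frac{1+m_0}{2}\erf\frac{m_1+\lambda}{\sqrt{2C_{11}}}
+\frac{1-m_0}{2}\erf\frac{m_1-\lambda}{\sqrt{2C_{11}}} .
\label{m2}
\end{equation}
\end{theorem}

The theorem gives the auxiliary order parameters of Ref.~\cite{singh} as well as the overlaps. In the single-site weight $Z_\pm$ of that paper, the field which produces $\sigma^t$ has three parts. They are the signal, a self-interaction $\sum_{t'\le t}k^{tt'}\sigma^{t'-1}-\alpha\sigma^{t-1}$, and a Gaussian noise of variance $2\ii l^{tt}$. The two noises have covariance $\ii l^{12}$. The parameter $-\ii s^{12}$ is the response of $\sigma^1$ to a shift of its field, that is, twice the density of $\phi_0$ at zero. Thus (\ref{limit}) with $\tau=-1$ reads, at $t=1$,
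\begin{equation}
k^{11}=\alpha,\qquad \ii l^{11}=\tfrac12(\alpha+k^2),\qquad m_1^1=m_1 ,
\end{equation}
and, at $t=2$,
\begin{gather}
q^{12}=m_0m_1,\qquad s^{12}=\ii G,\qquad k^{22}=\alpha,\qquad k^{21}=(\alpha-k^2)G,\nonumber\\
\ii l^{12}=(\alpha+k^2)q+\alpha G,\qquad
\ii l^{22}=\tfrac12(\alpha+k^2)+\tfrac{\alpha}{2}(2qG+G^2),\qquad m_1^2=m_2 .
\end{gather}
The left sides are in Singh's notation, in which superscripts are times. This is the complete list of results in Sec.~III of Ref.~\cite{singh} for the first two steps.

\section{Summary and Discussions}
\label{summary}

We have proved the one-step and two-step formulas of Ref.~\cite{singh} for every initial overlap, loading and asymmetry strength with $\alpha+k^2>0$. The symmetric Hopfield model, $k=0$, is included. The limiting fields depend on $\tau$ only through $\lambda=(\alpha+\tau k^2)G$. This makes precise, for Gaussian added interactions, the statement that their symmetry is invisible at the first step and enters at the second.

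The proof separates the shape of the noise from its size. Lemma~\ref{lem} shows that the noise is Gaussian, whatever its covariance may be, and the identity (\ref{energy}) then yields $\hat B_{00}$, $\hat B_{01}$ and $\hat B_{11}$ in turn. We make no claim about later times, or about the basins of attraction and convergence times which Ref.~\cite{singh} studies by simulation.

\appendix
\section{Determination of the Law of the Noise}
\label{appA}

We prove Lemma~\ref{lem}. Write $w_i=(y_i^0,y_i^1,z_i^0,z_i^1)$, fix $\theta=(\theta',\theta'')\in\mathbb{R}^2\times\mathbb{R}^2$, and put
\[
D_i=e^{\ii\theta\cdot w_i}-\hat\E\,e^{\ii\theta\cdot(Y,Z)} .
\]
The main task is to show that $\E D_a\overline{D_b}\to0$ for any two sites $a\ne b$, which may depend on $N$.

\emph{Removal of two sites.} Let $i\in\{a,b\}$, let $j,l$ run over the other sites, and let $\mu\ge2$. Let $\mathcal F$ be the $\sigma$-field generated by the $\xi_j^\mu$ and the $A_{jl}$. Then
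\[
g_j=\tilde g_j+\delta_j,\qquad \delta_j=W_{ja}+W_{jb},
\]
where $\tilde g_j$ is $\mathcal F$-measurable. Put $\tilde u_j=(\tilde u_j^0,\tilde u_j^1)=(1,f(\tilde g_j))$ and $\tilde u_a=\tilde u_b=0$. Define $\tilde G,\tilde Q,\tilde B$ as in (\ref{hats}) from $\tilde g$ and $\tilde u$, omitting the sites $a,b$. The entries of $H$ and $A$ have fourth moments $O(N^{-2})$, so $\|\delta\|$ and $\|u^t-\tilde u^t\|$ are bounded in probability. Since $\hat B_{st}=\av{u^s(H+\alpha_NI)u^t}$, and likewise for $\tilde B$, the Cauchy--Schwarz inequality and (\ref{norm}) give
\begin{equation}
(\tilde G,\tilde Q,\tilde B)=(\hat G,\hat Q,\hat B)+o_P(1).
\label{stable}
\end{equation}
For $M=H$ or $M=A$, and $t\in\{0,1\}$, Taylor's formula gives
\begin{equation}
(Mu^t)_i=\sum_jM_{ij}\tilde u_j^t+tR+o_P(1),\qquad R=\sum_jM_{ij}f'(\tilde g_j)\,\delta_j .
\label{taylor}
\end{equation}
Indeed, the error is at most $|M_{ab}|+|M_{ba}|+\|f''\|_\infty\sum_j|M_{ij}|\delta_j^2$, which has mean $O(N^{-1/2})$.

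\emph{The self-interaction.} We have $\E[H_{ij}\delta_j|\mathcal F]=\alpha_N/N$ and $\E[A_{ij}\delta_j|\mathcal F]=\tau k^2/N$. Hence $\E[R|\mathcal F]$ equals $\alpha_N\tilde G$ for $M=H$, and $\tau k^2\tilde G$ for $M=A$.

To bound the fluctuation of $R$, condition on $\mathcal F$ and write $(M_{ij})_j=S\omega$ and $\delta=T\omega$. Here $S,T$ are $\mathcal F$-measurable matrices, and $\omega$ is a vector of independent unbiased signs and standard Gaussians. The conditional covariance of $(H_{ij})_j$ is a principal submatrix of $XX^\top/N^2$. Those of $(A_{ij})_j$ and $(A_{ji})_j$ are $k^2I/N$. Therefore $\|S\|^2,\|T\|^2\le\kappa/N$, where $\kappa=2(\|H\|+\alpha_N+k^2)$. Thus $R=\omega^\top\Gamma\omega$, where $\Gamma=S^\top\mathrm{diag}(f'(\tilde g_j))\,T$ has rank at most $N$ and norm at most $\beta\kappa/N$. It follows that
\[
\mathrm{Var}(R|\mathcal F)=\sum_r\Gamma_{rr}^2(\E\omega_r^4-1)+\sum_{r<r'}(\Gamma_{rr'}+\Gamma_{r'r})^2
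\le2\sum_{r,r'}\Gamma_{rr'}^2\le\frac{2\beta^2\kappa^2}{N}\to0 .
\]
By Chebyshev's inequality, (\ref{taylor}) becomes $w_i=\gamma+\zeta_i+o_P(1)$, with
\[
\gamma=(0,\alpha\tilde G,0,\tau k^2\tilde G),\qquad
\zeta_i=\Big(\sum_\mu\xi_i^\mu c_\mu,\ \sum_jA_{ij}\tilde u_j\Big),\qquad
c_\mu=(c_\mu^0,c_\mu^1)=\frac1N\sum_j\xi_j^\mu\tilde u_j .
\]

\emph{The Gaussian part.} Given $\mathcal F$, the vectors $\zeta_a$ and $\zeta_b$ are independent, and
\begin{equation}
\E[e^{\ii\theta\cdot\zeta_i}|\mathcal F]=e^{-k^2\theta''\cdot\tilde Q\theta''/2}\prod_\mu\cos(\theta'\cdot c_\mu).
\label{cos}
\end{equation}
Since $|\cos x-e^{-x^2/2}|\le x^4$ and $\sum_\mu c_\mu c_\mu^\top=\tilde B$, the product differs from $e^{-\theta'\cdot\tilde B\theta'/2}$ by at most $\|\theta'\|^4\sum_\mu\|c_\mu\|^4$.

This sum tends to zero. Indeed, pattern $\mu$ contributes $\xi_j^\mu c_\mu^0-1/N$ to $\tilde g_j$, and the vector $\tilde g^{(\mu)}$ which remains after subtracting these contributions is independent of $\xi^\mu$. As $|f'|\le\beta$,
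\[
|c_\mu^1|\le\Big|\frac1N\sum_j\xi_j^\mu f(\tilde g_j^{(\mu)})\Big|+\beta\Big(|c_\mu^0|+\frac1N\Big).
\]
Both $c_\mu^0$ and the sum on the right are averages of independent signs, with weights in $[-1,1]$ that are independent of those signs. Their fourth moments are at most $3/N^2$. Hence $\E\sum_\mu\|c_\mu\|^4=O(1/N)$.

\emph{Conclusion.} By (\ref{stable}), (\ref{cos}) and the last estimate,
\[
D_i=\tilde D_i+o_P(1),\qquad
\tilde D_i=e^{\ii\theta\cdot\gamma}\big(e^{\ii\theta\cdot\zeta_i}-\E[e^{\ii\theta\cdot\zeta_i}|\mathcal F]\big).
\]
Given $\mathcal F$, the variables $\tilde D_a$ and $\tilde D_b$ are independent and centered. Since $|D_i|,|\tilde D_i|\le2$, we get $\E D_a\overline{D_b}\to0$. The convergence is uniform in $a\ne b$, because the sequence of pairs was arbitrary. Expanding the squares shows that $\av{D}$ and $\av{\eta D}$ tend to zero in $L^2$. As $\av{\eta}\to m_0$, the lemma follows whenever $F(\pm1,\cdot)$ are trigonometric polynomials.

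Now let $F$ be continuous with $|F|\le K(1+\|w\|)$, and let $\rho\ge1$. Extend $F$ from the ball $\|w\|\le\rho$ to a continuous periodic function bounded by $K(1+\rho)$. By the Weierstrass theorem there is a trigonometric polynomial $F_\rho$ within $1/\rho$ of this extension. Then
\[
|F-F_\rho|\le(4K+1)(1+\|w\|^2)/\rho\quad\text{for all }w .
\]
On the event in (\ref{norm}), both $N^{-1}\sum_{n=1}^N\|w_n\|^2$ and $\hat\E\|(Y,Z)\|^2$ are bounded by a constant. Letting $N\to\infty$ and then $\rho\to\infty$ proves the lemma. \hfill$\square$

\section{Calculation of the Order Parameters}
\label{appB}

We prove Theorem~\ref{thm}.

\subsection{Order Parameters for $t=1$}

The lemma gives $\av{y^0}\to0$, and $\hat Q_{00}=1$. The identity (\ref{energy}) therefore yields
\begin{equation}
\hat B_{00}\to\alpha .
\label{B00}
\end{equation}
By the lemma again, the empirical law of $(\eta,g)$ converges to the law of $(\epsilon,\phi_0)$. The same holds for $(\eta,h^0)$, since $h^0-g\to0$ uniformly by (\ref{field}). As $\phi_0$ has no atom at zero, signs pass to the limit however ties are broken. From $\E[\sgn\phi_0|\epsilon]=\epsilon m_1$ we obtain
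\[
\av{\eta\sigma^1}\to m_1,\qquad \av{\sigma^1}\to q .
\]
In the same way,
\begin{gather*}
\hat Q_{01}\to q_\beta:=\E f(\phi_0),\qquad
\hat Q_{11}\to d_\beta:=\E f(\phi_0)^2,\qquad
\hat G\to G_\beta:=\E f'(\phi_0),\\
\av{(\sigma^1-u^1)^2}\to e_\beta:=\E\,(1-|f(\phi_0)|)^2 .
\end{gather*}
As $\beta\to\infty$, $f$ tends to the sign function and $f'/2$ is an approximate identity. The density of $\phi_0$ is bounded and continuous, and equals $G/2$ at zero. Hence
\begin{equation}
(q_\beta,d_\beta,G_\beta,e_\beta)\to(q,1,G,0)\qquad(\beta\to\infty).
\label{beta}
\end{equation}

\subsection{Order Parameters for $t=2$}

The lemma gives $\av{y^1}\to\alpha G_\beta$, so (\ref{energy}) yields
\begin{equation}
\hat B_{01}\to\alpha(q_\beta+G_\beta).
\label{B01}
\end{equation}
Put $V=m_0\epsilon+Y_0+Z_0$. The lemma and Gaussian integration by parts give
\[
\av{u^1y^1}+o_P(1)=\hat\E[Y_1f(V)]=\alpha\hat G\;\hat\E f(V)+\hat B_{01}\,\hat\E f'(V).
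\]
By (\ref{B00}), $\hat\E f(V)\to q_\beta$ and $\hat\E f'(V)\to G_\beta$. A third use of (\ref{energy}) yields
\begin{equation}
\hat B_{11}\to\alpha(d_\beta+2q_\beta G_\beta+G_\beta^2).
\label{B11}
\end{equation}

All the parameters in the lemma now have nonrandom limits. Since $Wu^t=y^t+z^t$, the empirical law of $(\eta,\,g,\,m_1\eta+Wu^1)$ converges to a nonrandom law $\nu_\beta$. Its Gaussian part has mean $(0,(\alpha+\tau k^2)G_\beta)$ and covariance $\lim_N(\hat B+k^2\hat Q)$. By (\ref{B00})--(\ref{B11}), these tend to $(0,\lambda)$ and $C$ as $\beta\to\infty$. Thus $C$ is a covariance matrix, and $\nu_\beta$ tends to the law of $(\epsilon,\phi_0,\phi_1)$.

It remains to return from $u^1$ to $\sigma^1$. By (\ref{field}) and (\ref{norm}),
\[
N^{-1/2}\,\|h^1-m_1\eta-Wu^1\|\le\|W\|\,\av{(\sigma^1-u^1)^2}^{1/2}+o_P(1)\le L\sqrt{e_\beta}+o_P(1).
\]
For every bounded $1$-Lipschitz function $F$ it follows that
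\[
\Big|\av{F(\eta,h^0,h^1)}-\int F\,d\nu_\beta\Big|\le L\sqrt{e_\beta}+o_P(1).
\]
Letting $N\to\infty$ and then $\beta\to\infty$ proves the convergence of the empirical law in Theorem~\ref{thm}.

Finally, $q\ge0$ implies $C_{11}\ge v>0$, so $\phi_1$ has no atom at zero. Therefore $\av{\eta\sigma^2}\to\E[\epsilon\sgn\phi_1]$. Conditioning on $\epsilon=\pm1$ gives (\ref{m2}). \hfill$\square$

\end{document}
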